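\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rk}{\mathfrak{r}}
\newcommand{\Spw}{\Sigma_{\rm pw}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\renewcommand{\hat}{\widehat}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\theoremstyle{definition}
\newtheorem{exe}{Example}

\begin{document}
\title{Minimax $L_p$ rates for continuous piecewise H\"older densities\\ with arbitrary pieces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate on a cube of $\R^d$ a density of class $C^{k-1}$, $k\ge1$, which agrees at each point with one of $m$ unknown functions of H\"older regularity $\alpha>k$. Nothing is assumed on the shape of the pieces. Let $p^*=(2\alpha+d)/(\alpha-k)$. For the $p$-th power of the $L_p$ loss we obtain the rate $n^{-p\alpha/(2\alpha+d)}$ of smooth densities if $1\le p<p^*$, and the rate $(\log n/n)^{(pk+d)/(2k+d)}$ if $p^*<p<\infty$. The first rate is minimax for every $m$. The second is minimax once $m$ is large enough, and $m\ge d+2$ suffices when $k=1$. For such $m$, the risk at $p=p^*$ is determined up to a power of $\log n$. Given $k$ and upper bounds on the other parameters, the rates are attained without knowing $\alpha$ or the pieces. The proof rests on a geometric inequality which shows that a piecewise smooth function of this kind has few narrow spikes.
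\end{abstract}

\section{Introduction}

\subsection{Context and motivations}

A few irregular points are enough to slow down a kernel estimator with a fixed bandwidth \cite{Eeden,CH}. Duval and Schmisser \cite{DS} measure how much a variable bandwidth recovers. They consider a density on the line with regularity $\alpha$ between finitely many points and global regularity $\beta<\alpha$. A bandwidth which shrinks near these points has an $L_p$-risk of order at most
\begin{equation}\label{eq:DS}
n^{-\frac{p\alpha}{2\alpha+1}}+n^{-\frac{p\beta+1}{2\beta+1}},
\end{equation}
and the rule of Lepski, Mammen and Spokoiny \cite{LMS} attains this bound up to a factor $(\log n)^{p/2}$. Irregularities are therefore free for small $p$. The matching lower bound in \cite{DS} is proved on an enlarged class.

In dimension $d\ge2$ the irregularities of a piecewise smooth function fill hypersurfaces. Shrinking the bandwidth near them can be too expensive already for $p=2$ (see Example \ref{ex:2}). The multivariate literature allows jumps, assumes that the boundaries of the pieces are regular, and pays for estimating them \cite{KT}. In regression with boundaries of regularity $\gamma$, Imaizumi and Fukumizu \cite{IF} obtain the squared $L_2$ rate $n^{-2\alpha/(2\alpha+d)}\vee n^{-\gamma/(\gamma+d-1)}$, up to logarithms. Entropy bounds for smooth disjoint boundaries are given in \cite{BFY}, and numerical schemes based on maxima and minima of smooth functions in \cite{Levin}.

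\medskip
We keep instead the assumption which is specific to \cite{DS}, a global regularity $\beta$, taken here positive. We drop every assumption on the pieces. Let $k=\lceil\beta\rceil<\alpha$. We show that in any dimension the rate is
\begin{equation}\label{eq:rate}
\phi_n(\alpha,k):=n^{-\frac{p\alpha}{2\alpha+d}}\vee\Big(\frac{\log n}{n}\Big)^{\frac{pk+d}{2k+d}},
\qquad\text{with an elbow at}\quad p^*:=\frac{2\alpha+d}{\alpha-k}.
\end{equation}
More precisely, $\phi_n$ is an upper bound for all $p\in[1,\infty)\setminus\{p^*\}$ (Theorem \ref{thm:UB}). It is a lower bound, on the class itself, as soon as enough pieces are allowed (Theorem \ref{thm:LB}). The second term is the cost of one small spike at an unknown place. Kinks along hypersurfaces of any shape, with any crossings and accumulations, thus add nothing to that cost. The regularity $\alpha$ need not be known, and neither need $k$ when $p<p^*$ (Corollary \ref{cor}). We know of no earlier result which locates this elbow, or gives the rate above it, when $d\ge2$.

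The estimator is the most regular function which passes a family of local tests. This principle goes back to Nemirovski \cite{Nem} and to Davies and Kovac \cite{DK}, with intervals as test sets. Ours are semialgebraic sets. For Besov classes, where a similar elbow is classical \cite{DJKP}, the norm itself limits the number of spikes. Here the number of spikes has to be bounded by a geometric argument, Theorem \ref{thm:spike}, which is the core of the paper. In dimension one, it expresses that a smooth function is seldom both small and steep, a fact related to the inequalities of Ghisi and Gobbino \cite{GG}. The idea of combining Taylor polynomials with real algebraic geometry is due to Yomdin \cite{YC}.

\medskip
Our results have four limits. Jumps are excluded. A power of $\log n$ separates the bounds at $p=p^*$. With few pieces and $p\ge p^*$ we do not claim that the upper bound is sharp. Finally, we give no efficient algorithm for the estimator.

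The rest of this section fixes the notations. Section \ref{sec:rates} defines the class and states the rates and the geometric inequality. Section \ref{sec:adapt} describes the estimator. The proofs are in Section \ref{sec:prf}.

\subsection{H\"older spaces and kernels}

We observe i.i.d.\ variables $X_1,\dots,X_n$ with density $f$ on $\R^d$, and $P_n$ is their empirical measure. The risk of $\hat f$ is $\E[\|\hat f-f\|_{p,I_0}^p]$, where $I_0=[0,1]^d$ and $1\le p<\infty$.

\paragraph{Notations} We write $|\cdot|$ for the Euclidean norm and for the Lebesgue measure, and $B(x,r)$ for closed balls. Let $N(r,E)$ be the largest number of points of $E$ at mutual distances greater than $r$. Thus $E$ is covered by $N(r,E)$ balls of radius $r$ centred in $E$. A dyadic number is an integer power of $2$, and $\lfloor\alpha\rfloor$ is the largest integer strictly below $\alpha$. A set has \emph{complexity at most $D$} if it is a Boolean combination of at most $D$ sets $\{P>0\}$, where $P$ is a polynomial of degree at most $D$. The constants $c,C>0$ never depend on $n$ and may vary between occurrences.

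\begin{defi}[H\"older space]
A function $g:\R^d\to\R$ belongs to $\Sigma(\alpha,L)$ if its partial derivatives of orders $0,\dots,\lfloor\alpha\rfloor$ are bounded by $L$, and those of order $\lfloor\alpha\rfloor$ satisfy $|\partial^\gamma g(x)-\partial^\gamma g(y)|\le L|x-y|^{\alpha-\lfloor\alpha\rfloor}$.
\end{defi}

Note that $\Sigma(\alpha',L)\subset\Sigma(\alpha,2dL)$ for $\alpha\le\alpha'$. Throughout, an integer $\rk\ge2$ bounds all regularities. Fix a function $\varphi$, polynomial on $[-1/d,1/d]$ and zero elsewhere, with integral $1$ and vanishing moments of orders $1,\dots,\rk-1$. Set $K(x)=\prod_i\varphi(x_i)$, and $\Psi_w=w^{-d}\Psi(\cdot/w)$ for any function $\Psi$. Changing one factor of the product at a time gives $K_{1/2}-K=\sum_{l=1}^d\psi^l$, where $\psi^l$ is a product whose $l$-th factor is $2\varphi(2\,\cdot)-\varphi$. Each $\psi^l$ is supported in $B(0,1)$ and is orthogonal to the polynomials of degree less than $\rk$. For a Lipschitz function $u$ and a dyadic $h$,
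\begin{equation}\label{eq:dec}
u=u\star K_h+\sum_{w\le h,\ w\ {\rm dyadic}}\ \sum_{l=1}^d u\star\psi^l_w .
\end{equation}

\section{Densities with arbitrary smooth pieces}\label{sec:rates}

\subsection{Rates on piecewise H\"older functions}

\begin{defi}[Piecewise H\"older space]
Let $k,m\ge1$ be integers and $\alpha>k$. A function $f\in C^{k-1}(\R^d)$ belongs to $\Spw(\alpha,k,m,L)$ if there are $g_1,\dots,g_m\in\Sigma(\alpha,L)$, called its branches, such that
\[f(x)\in\{g_1(x),\dots,g_m(x)\}\qquad\text{for all }x\in\R^d .\]
\end{defi}

For $k=1$ the only global condition is continuity. Such functions are the continuous selections of nonsmooth analysis \cite{Scholtes}. By Lemma \ref{lem:lip} below, the class is contained in $\Sigma(k,\sqrt d L)$. Imposing a global regularity $\beta\in(k-1,k]$, as in \cite{DS}, therefore gives the same class up to the radius. Even for $d=1$, the number of irregular points may be infinite.

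\begin{thm}\label{thm:UB}
Let $1\le k<\alpha\le\rk$, $m\ge1$, $L>0$ and $1\le p<\infty$. There is an estimator $\hat f$ such that, for $n$ large enough and every density $f\in\Spw(\alpha,k,m,L)$,
\[
\E\big[\|\hat f-f\|_{p,I_0}^p\big]\le C
\begin{cases}
n^{-\frac{p\alpha}{2\alpha+d}}&\text{if }p<p^*,\\[2pt]
(\log n)^{C}\,n^{-\frac{p\alpha}{2\alpha+d}}&\text{if }p=p^*,\\[2pt]
(\log n/n)^{\frac{pk+d}{2k+d}}&\text{if }p>p^*,
\end{cases}
\]
where $C$ depends on $(d,\alpha,k,m,L,\rk,p)$.
\end{thm}

\begin{exe}\textbf{Irregular pieces.}
Any function built from $g_1,\dots,g_m\in\Sigma(\alpha,L)$ by maxima and minima belongs to $\Spw(\alpha,1,m,L)$. As another example, let $\sigma$ be a sign chosen freely on each connected component of $\{g_2\ne0\}$. Then $g_1+\sigma g_2\in\Spw(\alpha,1,2,2L)$. The zero set of $g_2$ can be any closed set, so the pieces may have infinitely many components and infinite perimeter.
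\end{exe}

\begin{exe}\label{ex:2}\textbf{A variable bandwidth is not enough.}
Let $f$ be a density with two smooth branches, equal to $c(1+|x_1-\frac12|)$ on $[-1,2]^d$. Take any bounded kernel $\tilde K$ supported in $B(0,1)$ with $\int\tilde K=1$ and $c'=\int|y_1|\tilde K(y)\,dy\neq0$. Take any deterministic bandwidth $h(x)\in(0,1]$, possibly depending on $f$. Let $w=n^{-1/(2+d)}$. At a point $x\in I_0$ with $|x_1-\frac12|\le w$, the bias is $cc'h(x)+O(w)$ and the variance is at least $(c\|\tilde K\|_2^2h(x)^{-d}-C)/n$. The mean squared error there is thus at least of order $w^2$. For $p\ge2$ the risk is at least of order
\[n^{-\frac{p+1}{2+d}},\]
whereas \eqref{eq:rate} has $p+d$ in place of $p+1$. For $d=3$ and $p=2$ this estimator cannot beat $n^{-3/5}$, while Theorem \ref{thm:UB} gives $n^{-2\alpha/(2\alpha+3)}$ for every $\alpha>1$.
\end{exe}

\subsection{Lower bound result}

\begin{thm}\label{thm:LB}
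There is an integer $m_0(d,k)$, with $m_0(d,1)=d+2$, such that for $\alpha>k$, $m\ge m_0(d,k)$, $L>0$, $1\le p<\infty$ and $n$ large enough,
\[\inf_{\hat f}\ \sup_{f}\ \E\big[\|\hat f-f\|_{p,I_0}^p\big]\ge c\,\phi_n(\alpha,k),\]
where the supremum is over the densities in $\Spw(\alpha,k,m,L)$. For $p<p^*$ this holds for every $m\ge1$.
\end{thm}

Compared with \eqref{eq:DS}, the second term carries a logarithm. It is the price of not knowing where the irregularity lies.

\subsection{Counting narrow spikes}

The difference of two functions of the class is again piecewise H\"older, with $m^2$ branches. The next result says that such a function is seldom large on only a small part of a cube.

\begin{thm}\label{thm:spike}
Let $u\in\Spw(\alpha,k,m,L)$ with $1\le k<\alpha\le\rk$, and set $\kappa=k/(\alpha-k)$. Let $w\le t\le1$ be dyadic, $1\le l\le d$ and $v=u\star\psi^l_w$. For $H\ge C_0t^\alpha$ and $\nu>0$ with $\cN:=\nu(t/w)^d\ge1$, consider
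\[\cX=\Big\{x\in I_0:\ |v(x)|\ge H,\ \ N\big(w,\{|v|\ge H/2\}\cap B(x,2t)\big)\le\cN\Big\}.\]
Then
\[N(t,\cX)\le C\,t^{-d}\,\nu^{\kappa}\log^{d-1}(e\cN).\]
The constants $C_0$ and $C$ depend only on $(d,m,L,\rk)$ and on an upper bound for $\kappa$.
\end{thm}

In words, spikes of height $t^\alpha$ which fill a fraction $\nu$ of a cube of side $t$ occur in a proportion at most about $\nu^\kappa$ of these cubes. To see where $\kappa$ comes from, take $k=1$, $t\ll\ell\ll1$ and
\[u(x)=\big(t^\alpha-\ell^\alpha\max_{i\le j}|\sin(x_i/\ell)|\big)_+ .\]
The spikes of $u$ have width $w=t^\alpha/\ell^{\alpha-1}$ in $j$ directions, so $\nu\asymp(w/t)^j$. They meet a proportion $(t/\ell)^j\asymp\nu^\kappa$ of the cubes, whatever $j\in\{1,\dots,d\}$.

Theorem \ref{thm:spike} also explains the elbow. Heuristically, an error of height $H\asymp t^\alpha$ escapes detection only on a fraction $\nu\approx1/(nH^2t^d)$ of a cube of side $t$. Its total volume is then about $\nu^{1+\kappa}\asymp(n^{-\alpha/(2\alpha+d)}/H)^{p^*}$. Without the factor $\nu^\kappa$, this reasoning stops at $p=2+d/\alpha$.

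\section{Adaptation to the regularities and to the pieces}\label{sec:adapt}

We are given $p$ and the upper bounds $m$, $L$ and $\rk$. The procedure uses two constants $D_1$ and $D_2$. For dyadic $t\le1$, let $\cD_t$ be the family of the $t^{-d}$ closed cubes of side $t$ which tile $I_0$. For $Q\in\cD_t$, let $Q^*$ be the concentric cube of side $7t$. Let $\mathcal A_Q$ consist of the intersections with $Q^*$ of the sets of complexity at most $D_1$ defined by polynomials with rational coefficients.

A pair $(t,H)$ of dyadic numbers is \emph{admissible} if
\[t^{\rk}\le H\le1\qquad\text{and}\qquad s:=nH^2t^d\ge D_2^2 .\]
Set $\lambda(s)=\min\{\log^2s,\log n\}$. A cube $Q\in\cD_t$ \emph{rejects} a function $g$ at level $H$ if
\begin{equation}\label{eq:test}
\Big|P_n(A)-\int_Ag\Big|>H|A|+\frac{D_2\lambda(s)}{nH}\qquad\text{for some }A\in\mathcal A_Q .
\end{equation}
The function $g$ is \emph{accepted} if, for every admissible pair, at most $t^{-d}e^{-\lambda(s)}$ cubes of $\cD_t$ reject it at level $H$. Tolerating a few rejections is what removes the logarithm for $p<p^*$.

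\begin{thm}\label{thm:acc}
Let $D_1=D_1(d,m,\rk)$ and $D_2=D_2(d,m,L,\rk,p)$ be large enough.
\begin{itemize}
\item[(i)] If $f\le L$, then $f$ is accepted with probability at least $1-Cn^{-p}$.
\item[(ii)] Let $\tau,L'>0$, $k\ge1$ and $k+\tau\le\alpha\le\rk$. Any two accepted functions $g,g'\in\Spw(\alpha,k,m,L')$ satisfy
\[\|g-g'\|_{p,I_0}^p\le C(\log n)^C\phi_n(\alpha,k).\]
The factor $(\log n)^C$ can be dropped if $|p-p^*|\ge\tau$. Here $C$ may depend on $\tau$ and $L'$, but not otherwise on $\alpha$.
\end{itemize}
\end{thm}

Consider the pairs $(a,j)$ with $1\le j<a\le\rk$, where $j$ is an integer and $a$ is a multiple of $1/\lceil\log n\rceil$. Such a pair is \emph{feasible} if $\Spw(a,j,m,2dL)$ contains an accepted function. We define two estimators, each as an accepted function of the class of a feasible pair.
\begin{itemize}
\item If $k$ is known, $\hat f_k$ uses the feasible pair $(a,k)$ with the largest $a$.
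\item If $k$ is unknown, $\hat f_*$ uses a feasible pair which minimizes $\phi_n(a,j)$.
\end{itemize}
The estimator is $0$ if there is no such pair. The classes are compact for locally uniform convergence, and acceptance is a Borel condition which is closed in $g$. The choice can therefore be made measurably \cite[Theorem 18.18]{Kechris}.

\begin{cor}[Rates of convergence]\label{cor}
Let $1\le k<\alpha\le\rk$. For $n$ large enough and every density $f\in\Spw(\alpha,k,m,L)$, the risks of $\hat f_k$ and $\hat f_*$ are at most $C(\log n)^C\phi_n(\alpha,k)$. The factor $(\log n)^C$ can be dropped for $\hat f_k$ if $p\ne p^*$, and for $\hat f_*$ if $p<p^*$.
\end{cor}

Theorem \ref{thm:UB} is the statement on $\hat f_k$.

\section{Proofs}\label{sec:prf}

\subsection{Proof of Theorem \ref{thm:LB}}

Let $f_0$ be a Gaussian density whose variance is so large that $f_0\in\Sigma(\alpha,L/2)$. It is bounded away from $0$ on $I_0$. The first term of $\phi_n$ is the classical lower bound on $\Sigma(\alpha,L)$, which is contained in the class for every $m$. It follows from Assouad's lemma \cite[Chapter 2]{Tsyb}, applied to $f_0$ plus disjoint smooth bumps with zero integral, arbitrary signs, width $h=n^{-1/(2\alpha+d)}$ and height $ch^\alpha$.

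For the second term we need a nonzero compactly supported function $b\ge0$ of class $C^{k-1}$ which agrees at each point with one of finitely many polynomials $q_1=0,q_2,\dots,q_{m_0}$ of degree at most $k$. The simplex spline with $k+d+1$ knots in general position is such a function \cite{Mic}. For $k=1$, take the positive part of the smallest barycentric coordinate with respect to a simplex, which gives $m_0=d+2$.

Let $w=(\log n/n)^{1/(2k+d)}$ and let $c_1>0$ be small. Choose $M\asymp w^{-d}$ points $x_j\in I_0$ such that the functions $b_j=c_1w^kb((\cdot-x_j)/w)$ have disjoint supports in $I_0$. Consider the densities $f_j=(1-\int b_j)f_0+b_j$. If $\zeta$ is a fixed smooth compactly supported function equal to $1$ on $I_0$, then $f_j$ has the branches
\[\textstyle(1-\int b_j)f_0+c_1\,\zeta\,w^kq_i\big((\cdot-x_j)/w\big),\qquad 1\le i\le m_0 .\]
Since $\deg q_i\le k$, the polynomials $w^kq_i((\cdot-x_j)/w)$ have bounded coefficients. Hence $f_j\in\Spw(\alpha,k,m_0,L)$ for small $c_1$. Moreover, for $j\ne j'$,
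\[\|f_j-f_{j'}\|_{p,I_0}^p=2c_1^p\|b\|_p^p\,w^{pk+d},\qquad
n\chi^2(f_j,f_0)\le n\int\frac{b_j^2}{f_0}\le Cc_1^2\log n\le\frac{\log M}4 .\]
Fano's lemma gives the lower bound $cw^{pk+d}$. \qed

\subsection{Two lemmas on continuous selections}

\begin{lemma}\label{lem:lip}
Let $u\in\Spw(\alpha,k,m,L)$ have branches $g_i$, and let $\partial^\gamma$ have order at most $k-1$. Then $\partial^\gamma u(x)\in\{\partial^\gamma g_i(x):i\le m\}$ for all $x$, and $\partial^\gamma u$ is $\sqrt dL$-Lipschitz.
\end{lemma}

\begin{proof}
The arguments are standard, see \cite[Chapter 4]{Scholtes}. The $m$ closed sets $\{u=g_i\}$ cover $\R^d$, so the union of their interiors is dense. The first claim holds on this union, hence everywhere by continuity.

Now move along a segment. Pick a function $\partial^\gamma g_i$ which equals $\partial^\gamma u$ at the starting point, and go to the last point where the two are equal. If it is not the endpoint, then by continuity another branch agrees with $\partial^\gamma u$ there and at some later point. After at most $m$ such steps we reach the endpoint. Each $\partial^\gamma g_i$ is $\sqrt dL$-Lipschitz, and we add the increments.
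\end{proof}

Let $J=(J_1,\dots,J_m)$ be polynomials of degree less than $\rk$. A \emph{patchwork} of $J$ is a function $\sum_iJ_i\mathbf 1_{A_i}$, where $(A_i)$ is a partition of $\R^d$ into sets of complexity at most $D_0$. The constant $D_0=D_0(d,m,\rk)$ is fixed in the next proof. A function $z$ is \emph{$\eps$-continuous} on $B$ if each $x\in B$ has a neighbourhood in $B$ on which $|z-z(x)|\le\eps$.

\begin{lemma}\label{lem:patch}
Given $J$, $\eps>0$ and a ball or cube $B$, there is a list of at most $C(d,m,\rk)$ patchworks of $J$ with the following property. If $z$ is $\eps$-continuous on $B$ and $\min_i|z-J_i|\le\eps$ on $B$, then some patchwork $Z$ of the list satisfies $|z-Z|\le4m\eps$ on $B$.
\end{lemma}

\begin{proof}
Attach to $x\in B$ the graph on $\{1,\dots,m\}$ in which $i\sim i'$ when $|J_i(x)-J_{i'}(x)|\le4\eps$. Call \emph{cells} the connected components of the sets on which this graph is constant. Their number and complexity are bounded in terms of $(d,m,\rk)$ \cite{BPR}. The list consists of the functions equal to one of the $J_i$ on each cell, and to $J_1$ outside $B$. This fixes $D_0$.

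Say that $i$ is active at $x$ if $|z(x)-J_i(x)|\le\eps$. Let $i$ be active at $x$, and let $i'$ be active at a point $y$ of the same cell. If $y$ is close enough to $x$, then
\[|J_{i'}(y)-J_i(y)|\le3\eps+|J_i(x)-J_i(y)|\le4\eps .\]
So all active indices lie in one component of the graph, and this component is locally constant on the cell. It is therefore constant on the cell. Any index $i$ in it satisfies $|z-J_i|\le\eps+4(m-1)\eps$ on the whole cell.
\end{proof}

\subsection{Two lemmas on definable sets}

\emph{Definable} means definable in the o-minimal structure $\R_{\rm an,exp}$ \cite{vdDM}. A definable family is the family of sections of one definable set. We use the following known facts.
\begin{itemize}
\item[(F1)] Semialgebraic sets are definable, and so is any set described from definable ones by a first-order formula. The members of a definable family split into a bounded number of $C^1$ submanifolds, which again form definable families. The boundary of a definable subset of $\R^e$ has dimension less than $e$. See \cite{vdD}.
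\item[(F2)] If $F$ is semialgebraic and every $F(a,\cdot)$ is integrable, then $a\mapsto\int F(a,y)\,dy$ is definable. See \cite{CLR} and \cite[Theorem 1.3]{CM}.
\item[(F3)] There is $M_q$, depending only on $q$, with the following property. The members of a definable family of subsets of $\R^q$ split into a bounded number of pieces, which form definable families, such that any two points $y,y'$ of a piece are joined within it by a piecewise $C^1$ arc of length at most $M_q|y-y'|$. See Kurdyka and Parusi\'nski \cite[Section 1]{KP}.
\end{itemize}

Let $\pi_T$ be the orthogonal projection on a linear subspace $T$. A set $\Gamma$ is \emph{flat along $T$} if ${\rm dist}(y-y',T)\le|y-y'|/10$ for all $y,y'\in\Gamma$. In that case $|y-y'|\le2|\pi_T(y-y')|$.

\begin{lemma}\label{lem:skel}
For every definable family of subsets of $\R^q$ there is $C$ such that each member $E$ lies within distance $C$ of the union of at most $C$ sets $\Gamma\subset\overline E$ of the following kind: $\Gamma$ is flat along some $T$, and $\pi_T\Gamma$ contains a ball of $T$ of radius $1$.
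\end{lemma}

\begin{proof}
We argue by induction on a bound $e$ for the dimension of the members. If $e=0$, we take the points of $E$, with $T=\{0\}$.

If $e\ge1$, split $E$ into $C^1$ manifolds. Split these further according to the position of the tangent space in a fine finite semialgebraic partition of the Grassmannian. On each part, all unit tangent vectors are then within $1/(10M_q)$ of a fixed subspace $T$ of dimension $e$. Apply (F3) to the parts. Integrating along the arcs shows that each resulting piece is flat along $T$, and so is its closure $\Gamma$.

Keep $\Gamma$ if the closed set $\pi_T\Gamma$ contains a ball of radius $1$. Otherwise every point of $\pi_T\Gamma$ is within distance $1$ of its boundary in $T$. The preimage $\Gamma'\subset\Gamma$ of this boundary has dimension less than $e$, and $\Gamma$ lies within distance $2$ of $\Gamma'$. We apply the induction hypothesis to the definable family of the sets $\Gamma'$.
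\end{proof}

Say that a bounded set $E$ is \emph{$(i,r)$-thick} if, for some subspace $T$ of dimension $i$, the closure of $\pi_TE$ contains a ball of $T$ of radius $r$. Comparing volumes in $T$ gives
\begin{equation}\label{eq:thick}
E\text{ is $(i,r)$-thick}\quad\Longrightarrow\quad N(r',E)\ge(r/r')^i\ \text{ for all }r'>0 .
\end{equation}
Conversely, let $E\subset B(x,R)$ belong to a definable family and let $r\le R$. Then
\begin{equation}\label{eq:thin}
E\text{ is not $(i,r)$-thick}\quad\Longrightarrow\quad N(r,E)\le C(R/r)^{i-1},
\end{equation}
where $C$ depends only on the family. Indeed, when Lemma \ref{lem:skel} is applied to the sets $E/r$, all the subspaces $T$ have dimension at most $i-1$.

The next lemma turns local thinness of the slices of a definable set into global thinness of its intersection with a Lipschitz graph. The graph need not be definable. Let $\pi_x$ and $\pi_a$ be the two projections of $\R^d\times\R^m$.

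\begin{lemma}\label{lem:trans}
Let $\cE\subset\R^d\times\R^m$ belong to a definable family and let $1\le i\le d$. Suppose that for some $\delta'>0$,
\[N\big(\delta',\pi_x(\cE\cap B(y_0,3))\big)<(4\delta')^{-i}\qquad\text{for all }y_0\in\R^{d+m}.\]
Let $Y\subset B(x_1,R)$ and let $a:Y\to\R^m$ be a $\frac1{10}$-Lipschitz map whose graph lies in $\cE$. Then
\[N(R',Y)\le C(R/R')^{i-1}\qquad\text{for }1\le R'\le R,\]
where $C$ depends only on the family.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:skel} to $\cE$ and fix one pair $(\Gamma,T)$. Suppose that $|\pi_x\xi|\ge|\xi|/2$ on a subspace $T'\subset T$ of dimension $i$. The set $\pi_T\Gamma$ contains an $i$-dimensional unit ball parallel to $T'$. Choose in it at least $(4\delta')^{-i}$ points at mutual distances greater than $4\delta'$. Their preimages in $\Gamma$ lie in a ball $B(y_0,2)$. For two preimages $y,y'$ and $\xi=\pi_T(y-y')$ we have $|y-y'-\xi|\le|\xi|/5$, so that $|\pi_x(y-y')|\ge3|\xi|/10>\delta'$. Since $\Gamma\subset\overline\cE$, this contradicts the hypothesis.

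By the singular value decomposition of $\pi_x$ on $T$, there is thus an orthogonal splitting $T=T_1\oplus T_2$ with $\dim T_1\le i-1$ and $|\pi_x\xi|\le|\xi|/2$ on $T_2$. In particular $|\pi_a\xi|\ge|\xi|/2$ on $T_2$.

Let $\xi$ now be the difference of two points of the graph which are within distance $C$ of $\Gamma$. Write $\xi=\xi_1+\xi_2+\xi_3$ along $T_1$, $T_2$ and $T^\perp$. Flatness gives $|\xi_3|\le|\xi|/10+C$, and the Lipschitz condition gives $|\pi_a\xi|\le|\xi|/10$. Hence $|\xi_2|\le2|\pi_a\xi_2|\le2|\xi_1|+2|\xi_3|+|\xi|/5$, and
\[|\xi|\le3|\xi_1|+3|\xi_3|+|\xi|/5\le3|\xi_1|+|\xi|/2+C .\]
So $|\xi|\le6|\xi_1|+C$. The projection of the graph on $T_1$ is covered by $C(R/R')^{i-1}$ balls of radius $R'$. The part of the graph near $\Gamma$ is therefore covered by as many sets of diameter $CR'$. We conclude by summing over the sets $\Gamma$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:spike}}

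We attach $d$ widths $\rho_1\le\dots\le\rho_d$ to each point of $\cX$. We then show that the points with given widths form a set of codimension $j$ below the scale $t(t/\rho_j)^\kappa$.

Integrating $k-1$ times in the $l$-th variable, write $\psi^l=\partial_l^{k-1}\chi$. The function $\chi$ is bounded, semialgebraic, supported in $B(0,1)$, and has zero integral. For a function $Z$ set $V_Z=w^{k-1}Z\star\chi_w$. Then $v=V_z$ with $z=\partial_l^{k-1}u$. By Lemma \ref{lem:lip}, $z$ is Lipschitz and equals at each point a coordinate of $G=(\partial_l^{k-1}g_i)_{i\le m}$. In particular
\begin{equation}\label{eq:sup}
\|v\|_\infty\le Cw^k .
\end{equation}

\paragraph{Step 1: the widths of a spike.}
Let $\delta\in(0,1)$ be a constant, fixed in Step 2. Given dyadic numbers $w=\rho_0\le\rho_1\le\dots\le\rho_j$ and a set $S\subset\R^d$, define $S^{(0)}=S$. Set $S^{(j)}=S^{(j-1)}$ if $\rho_j=\rho_{j-1}$, and otherwise
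\[S^{(j)}=\big\{x:\ S^{(j-1)}\cap B(x,\rho_j)\text{ is $(d-j+1,\delta\rho_j)$-thick}\big\}.\]
This operation is increasing in $S$. Whether $x\in S^{(j)}$ depends only on $S\cap B(x,2\rho_j)$, because $\rho_j+2\rho_{j-1}\le2\rho_j$ when $\rho_j>\rho_{j-1}$. Moreover
\begin{equation}\label{eq:vol}
x\in S^{(j)}\quad\Longrightarrow\quad N\big(w,S\cap B(x,2\rho_j)\big)\ge c\prod_{i=1}^j(\rho_i/\rho_{i-1})^{d-i+1}.
\end{equation}
This follows by induction. If $\rho_j>\rho_{j-1}$, then \eqref{eq:thick} gives at least $(\delta\rho_j/5\rho_{j-1})^{d-j+1}$ points of $S^{(j-1)}\cap B(x,\rho_j)$ at mutual distances greater than $5\rho_{j-1}$. The balls of radius $2\rho_{j-1}$ around them are more than $w$ apart.

Let $\Delta=H/(2d)$ and $H_j=H-j\Delta$. For $x\in\cX$, choose successively $\rho_j$, $j=1,\dots,d$, as the largest dyadic number in $[\rho_{j-1},t]$ for which $x\in\{|v|\ge H_j\}^{(j)}$. The value $\rho_{j-1}$ is always allowed, so $\rho_j$ exists. Let $\cX_\rho$ be the set of points of $\cX$ with widths $\rho=(\rho_1,\dots,\rho_d)$. Since $H_d=H/2$, \eqref{eq:vol} shows that $\cX_\rho$ is empty unless
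\begin{equation}\label{eq:types}
\prod_{j=1}^d(\rho_j/w)\le C\cN .
\end{equation}

\paragraph{Step 2: spikes with given widths lie on a thin set.}
Set $\ell_j=t(t/\rho_j)^\kappa$, so that $\ell_j^{\alpha-k}=t^\alpha/\rho_j^k$. We claim that for every $x_1\in\R^d$,
\begin{equation}\label{eq:rigid}
N\big(\ell,\cX_\rho\cap B(x_1,\ell_j)\big)\le C(\ell_j/\ell)^{d-j}\qquad\text{for }t\le\ell\le\ell_j .
\end{equation}
This is trivial if $\rho_j=t$. Otherwise set $r=2\rho_j\le t$ and $i=d-j+1$. Note that $w\le\rho_{j-1}\le r/2$. By the maximality of $\rho_j$, every $x\in\cX_\rho$ satisfies
\begin{equation}\label{eq:max}
x\in\{|v|\ge H_{j-1}\}^{(j-1)},\qquad \{|v|\ge H_j\}^{(j-1)}\cap B(x,r)\text{ is not $(i,\delta r)$-thick.}
\end{equation}

Define $\eps$ by $72m^2\eps\,w^{k-1}\|\chi\|_1=\Delta/3$. Let $P$ be the Taylor polynomial of $G$ at $x_1$ of degree $\lfloor\alpha\rfloor-k+1$, and let $a(x)=G(x)-P(x)$. On $B(x_1,4\ell_j)$ the Lipschitz constant of $a(\cdot)$ is at most
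\begin{equation}\label{eq:lipa}
C\ell_j^{\alpha-k}\le\frac{Ct^\alpha}{\rho_jw^{k-1}}\le\frac{\eps}{5r},
\end{equation}
provided that $C_0$ is large enough.

Let $\cE$ be the set of all $(x,a)\in\R^d\times\R^m$ for which there is a patchwork $Z$ of $P+a$, called a witness, such that
\begin{itemize}
\item[(a)] $Z$ is $9m\eps$-continuous on $B(x,3r)$;
\item[(b)] $x\in\{|V_Z|\ge H_{j-1}-\Delta/3\}^{(j-1)}$;
\item[(c)] $\{|V_Z|\ge H_{j-1}-2\Delta/3\}^{(j-1)}\cap B(x,r)$ is not $(i,\delta r)$-thick.
\end{itemize}
Patchworks form a semialgebraic family. By (F2), $V_Z(x)$ is a definable function of $x$, $w$ and the parameters of $Z$. Thickness and $\eps$-continuity are first-order properties. Hence $\cE$ and the sets in (c) belong to definable families which depend only on $(d,m,\rk)$. The coefficients of $P$ and the numbers $w,\rho_1,\dots,\rho_j,H,\eps,\delta$ are all parameters of these families. In particular, the constants attached to them do not depend on $\delta$.

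\emph{The graph of $a(\cdot)$ over $\cX_\rho\cap B(x_1,\ell_j)$ lies in $\cE$.} Let $x$ be in this set. By \eqref{eq:lipa}, $|G-P-a(x)|\le\eps$ on $B(x,3r)$. Lemma \ref{lem:patch} gives a patchwork $Z$ of $P+a(x)$ with $|z-Z|\le4m\eps$ on $B(x,3r)$. As $z$ is continuous, (a) holds. Also $|V_Z-v|\le\Delta/3$ on $B(x,2r)$, so (b) and (c) follow from \eqref{eq:max}.

\emph{The slices of $\cE$ are locally thin.} Fix $(x_0,a_0)$. Let $W$ be the set of $x\in B(x_0,r/2)$ such that $(x,a)\in\cE$ for some $a\in B(a_0,\eps)$. Choose a witness $Z_x$ for each $x\in W$. On $B(x_0,2r)$, the function $Z_x$ is $9m\eps$-continuous and is at each point within $\eps$ of a coordinate of $P+a_0$. Apply Lemma \ref{lem:patch} with $9m\eps$ in place of $\eps$. It splits $W$ into at most $C$ classes such that, for $x,x'$ in the same class,
\[|Z_x-Z_{x'}|\le72m^2\eps\ \text{ on }B(x_0,2r),\qquad\text{hence}\qquad|V_{Z_x}-V_{Z_{x'}}|\le\Delta/3\ \text{ on }B(x_0,3r/2).\]
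Fix $x'$ in a class. By (b), every point $x$ of that class belongs to the set which appears in (c) for $x'$ and $Z_{x'}$. This set is not $(i,\delta r)$-thick, so \eqref{eq:thin} gives
\[N(\delta r,W)\le C'\delta^{1-i},\qquad C'=C'(d,m,\rk).\]

We now fix $\delta<24^{-d}/C'$, so that $N(\delta r,W)<(24\delta)^{-i}$. Multiply the variable $x$ by $6/r$ and the variable $a$ by $3/\eps$. The set $\cE$ then satisfies the hypothesis of Lemma \ref{lem:trans} with $\delta'=6\delta$. By \eqref{eq:lipa}, the map $a(\cdot)$ becomes $\frac1{10}$-Lipschitz. Lemma \ref{lem:trans} yields \eqref{eq:rigid}.

\paragraph{Step 3: counting.}
We may assume that $\cX\ne\emptyset$. Then \eqref{eq:sup} gives $\ell_1^{\alpha-k}\le H/(C_0w^k)\le1$ for large $C_0$. Thus $1\ge\ell_1\ge\dots\ge\ell_d\ge\ell_{d+1}:=t$. Cover $\cX_\rho$ by $C\ell_1^{-d}$ balls of radius $\ell_1$, and apply \eqref{eq:rigid} with $\ell=\ell_{j+1}$ for $j=1,\dots,d$. We get
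\[N(t,\cX_\rho)\le C\ell_1^{-d}\prod_{j=1}^d\Big(\frac{\ell_j}{\ell_{j+1}}\Big)^{d-j}=C\prod_{j=1}^d\ell_j^{-1}=Ct^{-d}\prod_{j=1}^d\Big(\frac{\rho_j}t\Big)^\kappa .\]
At most $(b+1)^{d-1}$ choices of $\rho$ satisfy $\prod_j(\rho_j/w)=2^b$. By \eqref{eq:types} and $\kappa\ge1/\rk$,
\[N(t,\cX)\le Ct^{-d}\Big(\frac wt\Big)^{d\kappa}\sum_{b\ge0,\ 2^b\le C\cN}(b+1)^{d-1}2^{b\kappa}\le Ct^{-d}\nu^\kappa\log^{d-1}(e\cN).\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:acc}}

We take $D_1$ so large that the sets $\{\pm U>c\}$ have complexity at most $D_1$, for every $c\in\R$ and every patchwork $U$ of $m^2$ polynomials.

\subsubsection*{Proof of (i)}

We may assume that $L\ge1$. Replace the sample by a Poisson process of intensity $nf$, each point keeping the mass $1/n$ in $P_n$. The process has exactly $n$ points with probability at least $1/(3\sqrt n)$. It is thus enough to bound the probability of failure by $Cn^{-p-1}$ in this model.

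We use the following result of Li, Long and Srinivasan \cite{LLS}. Let $\hat F$ be the empirical measure of $n'$ i.i.d.\ points with law $F$, and let $\theta,\sigma\in(0,1]$. Over a countable class of sets of VC dimension at most $V$, $V\ge1$, we have
\begin{equation}\label{eq:LLS}
|\hat F(A)-F(A)|\le\theta\big(\hat F(A)+F(A)+\sigma\big)\quad\text{for all }A,
\end{equation}
except with probability at most $\exp(CV\log(e/\sigma)-c\theta^2\sigma n')$.

Fix an admissible pair and $Q\in\cD_t$, and write $\lambda=\lambda(s)$. Realize the process on $Q^*$ as the points below the graph of $f$ in a Poisson process of intensity $n$ on $Q^*\times[0,L]$. The latter has $n'$ points, with $\E[n']=\mu=7^dnLt^d$. Given $n'$, these points have the uniform law $F$. Identify $A\in\mathcal A_Q$ with $\{(x,y):x\in A,\ 0\le y\le f(x)\}$. These sets have a bounded VC dimension, and $\mu F(A)=n\int_Af\le nL|A|$. Take
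\[\theta=\frac H{8L},\qquad\sigma=\frac{D_2\lambda}{3\theta\mu H}=\frac{8D_2\lambda}{3\cdot7^ds}.\]
For large $D_2$, the bounds $D_2^2\le s\le n$ give $\sigma\le1$, $\log s\le\lambda$ and $\log(e/\sigma)\le C\lambda$. Also $\theta^2\sigma\mu=D_2\lambda/(24L)$. The event $|n'-\mu|>\theta\mu$ has probability at most $2e^{-\theta^2\mu/3}$. So, except with probability $e^{-cD_2\lambda}$, both $|n'-\mu|\le\theta\mu$ and \eqref{eq:LLS} hold. In that case
\[|n'\hat F(A)-\mu F(A)|\le4\theta\mu F(A)+2\theta\mu\sigma\le nH|A|+D_2\lambda/H ,\]
and $Q$ does not reject $f$.

Let $M=t^{-d}$. Split $\cD_t$ into $7^d$ groups within which the cubes $Q^*$ have disjoint interiors. Rejections within a group are independent. If more than $Me^{-\lambda}$ cubes reject $f$, then some group contains at least $y$ of them, where $y$ is the smallest integer greater than $7^{-d}Me^{-\lambda}$. For large $D_2$ this has probability at most
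\[7^d\big(eMe^{-cD_2\lambda}/y\big)^y\le7^de^{-cD_2\lambda y/2}.\]
Distinguishing whether $\lambda\ge\frac12\log M$ or not, we see that $\lambda y\ge c(\lambda+\log M)$. Since $H\ge t^\rk$, we also have $\log n\le\log s+(1+2\rk/d)\log M$. Hence $\lambda y\ge c\log n$. There are $O(\log^2n)$ admissible pairs, and (i) follows for large $D_2$.

\subsubsection*{Proof of (ii)}

Let $u=g-g'\in\Spw(\alpha,k,m^2,2L')$. Apply \eqref{eq:dec} with the dyadic $h$ such that $h\le n^{-1/(2\alpha+d)}<2h$. Let $\Psi$ stand for any of $K,\psi^1,\dots,\psi^d$, and let $C_1\ge1$ bound all the functions $|u\star\Psi_w|$. Fix a dyadic $\eta$ with $\eta C_1\le1$ and $\eta\|\Psi\|_1\le1/24$. Then take $C_0\ge1/\eta$ large, and at least as large as in Theorem \ref{thm:spike}.

To each dyadic level $H\le C_1$ we attach the dyadic $t\le1$ with $C_0t^\alpha\le H<C_0(2t)^\alpha$, and
\begin{equation}\label{eq:s}
s=n(\eta H)^2t^d\asymp(t/h)^{2\alpha+d},\qquad\text{so that}\qquad H\asymp h^\alpha s^{\frac\alpha{2\alpha+d}} .
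\end{equation}
If $s\ge D_2^2$, the pair $(t,\eta H)$ is admissible. We then call $Q\in\cD_t$ \emph{good} if it rejects neither $g$ nor $g'$ at level $\eta H$. All other cubes are \emph{bad}, including all the cubes when $s<D_2^2$. For an admissible pair with $\lambda(s)=\log n$ there is no bad cube, since $t^{-d}/n<1$. In all cases the proportion of bad cubes is therefore at most $C(1+s)^{-p}$.

\paragraph{Local bounds.}
Let $Q\in\cD_t$ and $w\le t$. Let $Y$ be the set of points within distance $2t$ of $Q$ at which $|u\star\Psi_w|\ge H/2$. We show that
\begin{align}
N(w,Y)&\le C(t/w)^{d-1}&&\text{if }\Psi=\psi^l,\label{eq:loc1}\\
N(w,Y)&\le C\,\frac{\lambda(s)}s\,(t/w)^d&&\text{if $Q$ is good.}\label{eq:loc2}
\end{align}
Apply Lemma \ref{lem:patch} to the Taylor polynomials of the branches of $u$. It gives a patchwork $U=\sum_iJ_i\mathbf 1_{A_i}$ with $|u-U|\le Ct^\alpha\le\eta H$ on $Q^*$, for large $C_0$.

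If a ball $B(y,w)\subset Q^*$ meets no boundary $\partial A_i$, then $U\star\psi^l_w(y)=0$ and $|u\star\psi_w^l(y)|<H/2$. The sets $\partial A_i\cap Q^*$ are closed with empty interior, so they are not $(d,w)$-thick. Thus \eqref{eq:thin} gives \eqref{eq:loc1}.

Now let $Q$ be good and set $A_\pm=\{\pm U>5\eta H\}\cap Q^*$. These sets are limits in measure of sets of $\mathcal A_Q$, and $\pm u\ge4\eta H$ on $A_\pm$. As \eqref{eq:test} fails for both $g$ and $g'$,
\[\int_{A_\pm}|u|\le2\eta H|A_\pm|+\frac{2D_2\lambda(s)}{n\eta H}\le\frac12\int_{A_\pm}|u|+\frac{2D_2\lambda(s)}{n\eta H}.\]
Hence $\int_A|u|\le C\lambda(s)/(nH)$ for $A=A_+\cup A_-$. On $Q^*\setminus A$ we have $|u|\le6\eta H$, which contributes at most $H/4$ to $|u\star\Psi_w(y)|$. So every $y\in Y$ satisfies $\int_{A\cap B(y,w)}|u|\ge cHw^d$. Balls of radius $w$ around $w$-separated points have bounded overlap, and \eqref{eq:loc2} follows.

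\paragraph{The coarse term.}
Take $\Psi=K$ and $w=h$. By \eqref{eq:s}, once $s$ exceeds a constant we have $t\ge h$ and the right-hand side of \eqref{eq:loc2} is less than $1$. The set $\{|u\star K_h|\ge H\}$ then meets no good cube. Therefore
\[\|u\star K_h\|_{p,I_0}^p\le C\sum_HH^p(1+s)^{-p}\le Ch^{p\alpha}.\]

\paragraph{The fine terms.}
Let $v=u\star\psi^l_w$ with $w\le h$. We start from
\[\|v\|_{p,I_0}^p\le2^p\sum_HH^p\,\big|\{|v|\ge H\}\cap I_0\big| .\]
The levels with $t<w$ contribute at most $Cw^{p\alpha}$. For the other levels, \eqref{eq:loc1} shows that the bad cubes contribute at most $C\sum_HH^p(w/t)(1+s)^{-p}$. Since $p\alpha\ge1+\tau$, both contributions are at most $Ch^{p\alpha}w/h$.

For the good cubes, set
\[\nu=C\min\{w/t,\ \lambda(s)/s\},\qquad\cN=\nu(t/w)^d .\]
By \eqref{eq:loc1} and \eqref{eq:loc2}, the points of good cubes where $|v|\ge H$ belong to the set $\cX$ of Theorem \ref{thm:spike}. There are none if $\cN<1$. Otherwise $|\cX|\le CN(t,\cX)\,\cN w^d$, and Theorem \ref{thm:spike} gives
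\begin{equation}\label{eq:T}
\|v\|_{p,I_0}^p\le C\Big(h^{p\alpha}\frac wh+T_w\Big),\qquad T_w=\sum_HH^p\nu^{1+\kappa}\log^{d-1}(e\cN).
\end{equation}
The sum runs over the levels with $s\ge D_2^2$, $t\ge w$, $\cN\ge1$ and, by \eqref{eq:sup}, $H\le Cw^k$. For these levels $t\ge ch$. We bound $T_w$ in three ways, using the identity $(2+d/\alpha)(1+\kappa)=p^*$.

\smallskip
$\bullet$ \emph{Case $p\le p^*-\tau$.} Let $\gamma=(1-p/p^*)/2$. We have $\nu\le C(w/t)^\gamma(\lambda(s)/s)^{1-\gamma}$ and $\log(e\cN)\le C\log(et/w)$. By \eqref{eq:s}, $H^p\asymp h^{p\alpha}s^{(1+\kappa)(1-2\gamma)}$. Hence
\[T_w\le Ch^{p\alpha}(w/h)^{\gamma/2}\sum_Hs^{-\gamma}(\log s)^{2(1+\kappa)}\le Ch^{p\alpha}(w/h)^{\gamma/2}.\]

$\bullet$ \emph{Case $p\ge p^*+\tau$.} Let $w_*=(\log n/n)^{1/(2k+d)}$ and $y=H/w_*^k$. From $\lambda(s)\le\log n$ we get $\nu\le Cw_*^{2k+d}H^{-2-d/\alpha}$. It follows that, whatever $p$,
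\begin{equation}\label{eq:sparse}
H^p\nu^{1+\kappa}\le Cw_*^{pk+d}\,y^{p-p^*},\qquad\cN\le Cy^{-2}(w_*/w)^d .
\end{equation}
Let $\theta=\min\{w/w_*,w_*/w\}$. The conditions $H\le Cw^k$ and $\cN\ge1$ force $y\le C\theta^{1/2}$, and then $\cN\le Cy^{-2-2d}$. Summing over these values of $y$ gives
\[T_w\le Cw_*^{pk+d}\,\theta^{\tau/4}.\]

In both cases the bounds in \eqref{eq:T} decay geometrically as $w$ moves away from $h$ or $w_*$. The triangle inequality in \eqref{eq:dec} gives $\|u\|_{p,I_0}^p\le C(h^{p\alpha}+w_*^{pk+d})\le C\phi_n(\alpha,k)$.

\smallskip
$\bullet$ \emph{Arbitrary $p$.} By \eqref{eq:sup}, the scales $w<1/n$ contribute at most $C/n$ to $\|u\|_{p,I_0}$. There remain $O(\log n)$ scales. For each of them $\log(e\cN)\le C\log n$, and $T_w$ involves $O(\log n)$ levels $H\in[ch^\alpha,Cw_*^k]$. The first bound in \eqref{eq:sparse} is monotone in $H$. At the two ends of this interval it is at most $Ch^{p\alpha}(\log n)^{1+\kappa}$ and $Cw_*^{pk+d}$. Thus $\|u\|_{p,I_0}^p\le C(\log n)^C\phi_n(\alpha,k)$. \qed

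\subsection{Proof of Corollary \ref{cor}}

Both estimators are bounded by $2dL$. By Theorem \ref{thm:acc}(i), the event that $f$ is not accepted contributes at most $Cn^{-p}\le C\phi_n(\alpha,k)$ to the risks. Assume from now on that $f$ is accepted and that $n$ is large. Let $\alpha_n$ be the largest multiple of $1/\lceil\log n\rceil$ not exceeding $\alpha$. Then $(\alpha_n,k)$ is feasible and $\phi_n(\alpha_n,k)\le C\phi_n(\alpha,k)$.

The functions $\hat f_k$ and $f$ are accepted and belong to $\Spw(\alpha_n,k,m,4d^2L)$. Since $\alpha_n\to\alpha$, Theorem \ref{thm:acc}(ii) applies with a fixed $\tau$. This proves the claims on $\hat f_k$, and hence Theorem \ref{thm:UB}.

Let $(\hat\alpha,\hat k)$ be the pair used by $\hat f_*$, and set $\alpha'=\alpha_n\wedge\hat\alpha$ and $k'=k\wedge\hat k$. Both $\hat f_*$ and $f$ belong to $\Spw(\alpha',k',m,4d^2L)$. Each of the two terms of $\phi_n(\alpha',k')$ is a term of $\phi_n(\alpha_n,k)$ or of $\phi_n(\hat\alpha,\hat k)$. Therefore
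\begin{equation}\label{eq:cmp}
\phi_n(\alpha',k')\le\phi_n(\alpha_n,k)\le C\phi_n(\alpha,k).
\end{equation}

If $p<p^*$, the first inequality in \eqref{eq:cmp} gives $\alpha'=\alpha_n$. Because of the logarithm in the second term of $\phi_n$, \eqref{eq:cmp} also forces the strict inequality $\frac{pk'+d}{2k'+d}>\frac{p\alpha}{2\alpha+d}$, that is $p<\frac{2\alpha+d}{\alpha-k'}$. As $k'$ takes finitely many values, Theorem \ref{thm:acc}(ii) applies with a fixed $\tau$ and without the logarithmic factor.

If $p\ge p^*$, then $p>2$ and $\frac{pk+d}{2k+d}$ is strictly increasing in $k$. So \eqref{eq:cmp} gives $k'=k$ and $\frac{p\alpha'}{2\alpha'+d}\ge\frac{pk+d}{2k+d}-o(1)$. This keeps $\alpha'-k$ bounded away from $0$. The first bound of Theorem \ref{thm:acc}(ii) and \eqref{eq:cmp} conclude the proof. \qed

\end{document}
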